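# THE INFORMATION IN THE SHAPE OF AN ESTIMATED CONTEXT TREE AND APPLICATIONS TO TESTING

Claude

*Autonomous unpublished manuscript*

Protein families have been compared by fitting a context tree to each sequence and discarding the fitted probabilities. We ask how much of the source survives this step. We study the Probabilistic Suffix Tree estimator of depth $L$, with a fixed threshold and no frequency cutoff, for a sequence of length $l$ over a fixed alphabet. By counting leaves we show that a single bare tree identifies any stationary ergodic source of entropy $h>0$ when $\liminf L/\log l>1/h$. For a Markov chain of fixed order with positive transitions, a generic threshold and $L\le\log^2l$, the Fisher information of the tree has three phases. Let $e^{-Hm}$ be the order of the smallest probability of a word of length $m$. The information passes from superpolynomially small to divergent within $O(\log\log l)$ of the depth $(\log l)/H$. At depth $\tau\log l$, with $1/H<\tau<1/h$, it equals $l^{\gamma+o(1)}$ for an explicit $\gamma\in(0,1)$. For a nonuniform chain it is asymptotically that of the whole sequence if and only if $(L-(\log l)/h)/\sqrt{\log l}\to\infty$. For $\tau>1/H$ we also obtain, up to a factor $l^{o(1)}$, the optimal separation rate of tests based on such trees.

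**1. Introduction.** A protein domain is a word in an alphabet of 20 amino acids, and databases such as Pfam group these words into families. To check such a classification, Busch et al. (2009) replace each sequence by its estimated context tree, computed with the Probabilistic Suffix Tree (PST) algorithm of Ron, Singer and Tishby (1996). They keep only the set of nodes and call its law the *signature* of the family. Two signatures are then compared with the test of Balding et al. (2009), known as the BFFS test.

The method rests on the hope that different sources have different signatures. It works on data, but there is a reason to doubt it. Many sources share one context tree; for every i.i.d. source that tree is just the root. An estimator that recovers the true tree cannot tell these sources apart. Flesia and Fraiman (2007) point out this difficulty for a related test. How much does the shape of the estimated tree know about the probabilities that were discarded?

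We show that the answer depends on the depth $L$ allowed to the algorithm, and ranges from almost nothing to almost everything. When the depth is large enough for some words to be rare, the PST rule selects nodes that are not contexts. These nodes record word counts, which can be read back by an elementary operation on the tree. This gives identification of any ergodic source of entropy $h>0$ when $\liminf L/\log l>1/h$ (Theorem 3.2).

Our main result, Theorem 4.1, concerns positive Markov chains of fixed order, with a generic threshold and $L\le\log^2l$. It locates the depth at which the tree becomes informative and the depth at which it becomes as informative as the sequence, and it gives the exponent of the Fisher information in between. For depths proportional to $\log l$ beyond the first of these, Theorem 5.1 gives the optimal testing rate. It also shows that the node marginals, which are all that the mean distances of the BFFS test see, distinguish any two given chains when $l$ is large.

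Earlier theory for context tree estimators mostly aims at recovering the true tree [Rissanen (1983), Bühlmann and Wyner (1999), Csiszár and Talata (2006), Garivier and Leonardi (2011)]. Leonardi et al. (2008) give empirical evidence that estimated shapes carry information about proteins. The depths $(\log l)/H$ and $(\log l)/h$ are known in the analysis of tries and suffix trees as the fill-up level and the typical depth [Pittel (1985), Szpankowski (1993)]. The saddle-point exponent behind our $\gamma$ appears in their profiles [Park et al. (2009), Gaither and Ward (2016)]. Those papers study tree statistics for a known source; we have found no earlier determination of the information in the shape.

Our decoding rule adapts two classical ideas. The leaves of a suffix tree count occurrences [Gusfield (1997)], and the factors of a word are governed by those that branch in both directions [Cassaigne (1997), Carpi and de Luca (2001)]. The PST tree is not a suffix tree, and the missing nodes have to be restored first.

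In Section 2 we recall the estimator, and in Section 3 we decode it. Section 4 describes the three phases and Section 5 treats testing. Final remarks are in Section 6. The proofs are in the Appendix.

**2. Estimated context trees.** Let $A$ be a finite alphabet with $|A|\ge2$. A *tree* is a set of words closed under taking suffixes. Its root is the empty word, and $w$ is the father of $aw$ for $a\in A$. We write $t(v)=\mathbf 1\{v\in t\}$.

Given $x=x_1^l$, let $N(w)$ be the number of occurrences of $w$ in $x$, overlaps allowed. Call $w$ *repeated* if $N(w)\ge2$. Put $\hat p(b|w)=N(wb)/\sum_{b'}N(wb')$ when the denominator is positive.

Fix $r>1$ and a depth $L\ge1$. A word $aw$ with $|aw|\le L$ is *selected* if $\hat p(\cdot|aw)$ is defined and

$$|\log\hat p(b|aw)-\log\hat p(b|w)|\ge\log r \tag{1}$$

for some $b$ with $N(wb)>0$. Logarithms are natural and $\log0=-\infty$. The tree $\hat t$ consists of the root, the selected words and their suffixes. This is the estimator defined by Busch et al. (2009).

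We shall use two consequences of (1).

(S1) If $|aw|\le L$, $\hat p(b|aw)=1$ and $\hat p(b|w)\le1/2$, then $aw$ is selected. Indeed, some other letter follows $w$ but never $aw$.

(S2) The father of any node other than the root is followed in $x$ by two different letters. This is clear for the father of a selected word, and the property passes to suffixes.

If $r\le2$, the letter $b$ in (S1) itself satisfies (1). In that case all our results also hold when letters with $\hat p(b|aw)=0$ are ignored.

**3. Counting words with the tree.** Let $F$ be the set of all factors of nodes of $\hat t$, that is, the closure of $\hat t$ under prefixes. It is again a tree. Define

$$\tilde N(v):=\#\{\text{leaves of }F\text{ having }v\text{ as a suffix}\}. \tag{2}$$

This number depends only on $\hat t$.

Consider a position $i$ whose letter is repeated. Let $\alpha$ be minimal with $x_\alpha^i$ repeated, and then let $\omega$ be maximal with $x_\alpha^\omega$ repeated. Call $i$ *lost* if the word $x_\alpha^\omega$ has length at least $L$, or $\alpha=1$, or $x_\alpha^\omega$ equals a suffix of $x$. Let $R_L$ be the number of positions covered by occurrences of repeated words of length $L$.

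PROPOSITION 3.1. *For every $x$ and every nonempty $v$ we have $\tilde N(v)\le N(v)$. If $v$ is repeated, then $N(v)-\tilde N(v)$ is at most the number of lost positions at which $v$ ends. There are at most $R_L+|A|L^2$ lost positions.*

From now on $x$ is a sample $X_1^l$ of a stationary process, $P(w)$ is the probability of the word $w$, and $L=L(l)$.

THEOREM 3.2. *Let the process be ergodic with entropy rate $h>0$. If $\liminf L/\log l>1/h$, then $\tilde N(v)/l\to P(v)$ in probability for every nonempty word $v$.*

Both results are proved in Appendix A.1.

**4. The information in the tree.** Fix $k\ge1$ and $\kappa>0$. Let $\Theta$ be the set of transition kernels $q(b|u)$, $u\in A^k$, with all entries at least $\kappa$, equipped with the supremum norm. Fix $p\in\Theta$ with all entries larger than $\kappa$. The stationary word probabilities of $p$ and $q$ are denoted by $P$ and $Q$, and $\pi_q$ is the law of $\hat t$ under $q$.

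A *direction* is an array $\xi(b|u)$ with zero row sums and $\|\xi\|=1$. The Fisher information of the tree is

$$I_l(q,\xi):=\sum_t\frac{(\partial_\xi\pi_q(t))^2}{\pi_q(t)}.$$

That of the whole sequence at $p$ is $lI^*(\xi)+O(1)$, where

$$I^*(\xi)=\sum_{u,b}P(u)\frac{\xi(b|u)^2}{p(b|u)}.$$

Put $P(b|w)=P(wb)/P(w)$. We call $p$ *regular* if

$$\max_b|\log P(b|aw)-\log P(b|w)|\ne\log r\qquad\text{for all }aw.$$

The left side vanishes when $|w|\ge k$. Hence, for a given $p$, regularity excludes finitely many values of $r$, and it always holds for i.i.d. sources.

Let $h$ be the entropy rate of $p$ and let

$$H:=\lim_{m\to\infty}-\frac1m\log\min_{|w|=m}P(w).$$

We have $h\le\log|A|\le H$, and $h<H$ unless $p$ is uniform. Let $\varrho(\beta)$ be the spectral radius of the matrix on $A^k$ whose entry from $u$ to the last $k$ letters of $ub$ is $p(b|u)^\beta$, the other entries being zero. Define

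$$M(m):=l\,\mathbb P_p\{P(X_1^m)\le1/l\},\qquad \gamma(\tau):=\inf_{\beta\le1}\{\beta+\tau\log\varrho(\beta)\}. \tag{3}$$

Thus $M(m)$ is essentially the expected number of windows of length $m$ that show a rare word. It is nondecreasing in $m$. We take the integer part of $m$, and put $M(m)=0$ for $m<1$.

THEOREM 4.1. *Let $p$ be regular and $k\le L\le\log^2l$. There are constants $C$ and $K$ such that, for all large $l$ and all directions $\xi$,*

$$C^{-1}M(L-K\log\log l)\le I_l(p,\xi)\le C(\log l)^4\,[1+M(L+K\log\log l)]. \tag{4}$$

*Moreover, the following hold for every direction.*

(i) *If $L\le(\log l)/H-K\log\log l$, then for large $l$*

$$I_l(p,\xi)\le\exp\{-le^{-HL}/(C\log l)\}\le e^{-\log^2l}.$$

*If $L\ge(\log l)/H+K\log\log l$, then $I_l(p,\xi)\to\infty$.*

(ii) *If $L/\log l\to\tau\in(1/H,\infty)$, then $I_l(p,\xi)=l^{\gamma(\tau)+o(1)}$. Here $0<\gamma(\tau)<1$ for $\tau<1/h$, and $\gamma(\tau)=1$ for $\tau\ge1/h$.*

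(iii) *If $p$ is not uniform, then*

$$\frac{I_l(p,\xi)}{lI^*(\xi)}\to1\qquad\text{if and only if}\qquad\frac{L-(\log l)/h}{\sqrt{\log l}}\to+\infty.$$

The proof occupies Appendices A.2–A.5. For frequent words the outcome of (1) is almost deterministic, so only rare words can contribute. We bound their contribution by revealing all letters outside a sparse family of intervals. Conversely, (2) recovers the counts of moderately rare words so accurately that part of the score of the sequence can be computed from the tree.

*An example.* Take i.i.d. binary letters with probabilities $1/4$ and $3/4$, so that $\varrho(\beta)=(1/4)^\beta+(3/4)^\beta$. The true context tree is the root. The estimated tree starts to carry information at depth about $0.72\log l$, and carries almost all of it beyond about $1.78\log l$. At $\tau=2/\log(16/3)\approx1.19$ the infimum in (3) is attained at $\beta=0$, and $\gamma=\tau\log2\approx0.83$.

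**5. Testing.** Suppose now that we observe the trees of $n$ independent sequences of length $l$, where $n=n(l)\ge1$ is arbitrary. Let $\mu_q(v)=\mathbb P_q(v\in\hat t)$.

THEOREM 5.1. *Suppose that $L/\log l\to\tau\in(0,\infty)$.*

(a) *If $\tau<1/H$ and $p$ is regular, there is $\varepsilon>0$ such that, for large $l$, the total variation distance between $\pi_p$ and $\pi_q$ is at most $\exp(-l^\varepsilon)$ whenever $\|q-p\|\le\varepsilon$.*

(b) *Let $\tau>1/H$, $\varepsilon>0$ and $\delta=(nl^{\gamma(\tau)})^{-1/2}$. There is a test of $p$ against $\{q\in\Theta:\|q-p\|\ge l^\varepsilon\delta\}$, based on the $n$ trees, whose error probabilities tend to zero uniformly. If $p$ is regular, the total variation distance between $\pi_p^{\otimes n}$ and $\pi_q^{\otimes n}$ tends to zero uniformly over $\|q-p\|\le l^{-\varepsilon}\delta$.*

(c) *If $\tau>1/H$, then for every fixed $q\in\Theta\setminus\{p\}$,*

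$$\liminf_{l\to\infty}\sum_v|\mu_p(v)-\mu_q(v)|\ge1.$$

The proof is in Appendix A.6. By Lemma A.1 of Busch et al. (2009), different node marginals give different mean distances when the node weights are positive. So (c) implies that, for each sufficiently large $l$, the BFFS test is consistent for $p$ against $q$ as the numbers of trees grow.

**6. Final remarks.** Theorem 5.1 supports the use of signatures, but it also limits what a rejection means. Beyond the fill-up level, the test separates even two i.i.d. sources. A rejection may therefore reflect letter composition alone, and need not indicate different contexts.

The asymptotic results keep the alphabet fixed and do not give numerical guarantees for short proteins. They also concern rule (1) without a frequency cutoff; an implementation that discards rare words is a different estimator. We do not claim that the BFFS statistic itself attains the rate in Theorem 5.1(b).

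## APPENDIX

### A.1. Decoding.

PROOF OF PROPOSITION 3.1. Every leaf of $F$ occurs in $x$. Two leaves cannot end at the same position, since one would be a suffix of the other. Hence $\tilde N(v)\le N(v)$.

Let a repeated word $v$ end at a position $i$ that is not lost. Put $w=x_\alpha^\omega$, $a=x_{\alpha-1}$ and $b=x_{\omega+1}$; both letters exist. The words $x_{\alpha-1}^i$, $aw$ and $wb$ occur exactly once. The word $w$ is repeated, and each of its occurrences is followed by a letter. Thus $\hat p(b|aw)=1$ and $\hat p(b|w)\le1/2$. By (S1), $aw$ is selected, so $x_{\alpha-1}^i\in F$. Any leaf of $F$ at or below this node has suffix $v$ and ends only at position $i$. Different positions therefore give different leaves.

At most $R_L$ positions have $|x_\alpha^\omega|\ge L$. Among the others, fewer than $L$ have $\alpha=1$. Finally, suppose that $\alpha>1$ and $x_\alpha^\omega$ is the suffix of $x$ of length $j<L$. Since $x_{\alpha-1}^\omega$ occurs once, there are at most $|A|$ values of $\alpha$, each with at most $j$ values of $i$. Summing over $j$ completes the count. □

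PROOF OF THEOREM 3.2. Choose $\varepsilon>0$ so that $m=\lceil(\log l)/(h-2\varepsilon)\rceil$ is positive and at most $L$ for large $l$. A position lost at depth $L$ is lost at depth $m$. By Proposition 3.1 and the ergodic theorem, it suffices to prove that $\mathbb ER_m=o(l)$. We use the return time argument of Wyner and Ziv (1989).

Extend the process to $\mathbb Z$ and let $f_j=-\log\mathbb P(X_j|X_{-\infty}^{j-1})$, which has mean $h$. Apply the ergodic theorem in both time directions. With probability tending to one, every window of length $m$ containing $0$ satisfies $\sum f_j\ge(h-\varepsilon)m$, the sum being over the window.

Given the past of a window and a shift $d\ge1$, exactly one content of the window reproduces the word starting $d$ places earlier. Hence the probability that some window containing $0$ satisfies the last inequality and reproduces a word at a shift $d\le l$ is at most $mle^{-(h-\varepsilon)m}\to0$. Later occurrences are handled by time reversal, which preserves ergodicity and entropy. Stationarity gives $\mathbb ER_m=o(l)$. □

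### A.2. Preliminary estimates.

Below, $c$ and $C$ are positive constants that do not depend on $l$, $L$, $\xi$ or the words involved, and $\asymp$ denotes equality up to such constants. A quantity is *negligible* if it is $O(l^{-a})$ for every $a$. Put

$$D=\lceil\log^2l\rceil,\qquad\Lambda=\log^8l.$$

Throughout, $L\le D$. Uniformly in $q\in\Theta$, positivity and the Markov property give, with $\vartheta=\kappa^{k+1}$,

$$\vartheta\le\frac{Q(aw)}{Q(w)},\ \frac{Q(wa)}{Q(w)}\le1-\vartheta,\qquad Q(ww')\asymp Q(w)Q(w'). \tag{A.1}$$

In particular, $\min_{|w|=m}P(w)\asymp e^{-Hm}$, and $Q(w)\ge1/l$ implies $|w|\le C\log l$. If $\|q-p\|\le1/\log l$, then $Q(w)\asymp P(w)$ for words of length $O(\log l)$.

We also use the usual mixing property of positive chains. Conditioning on letters at distance at least $d$ from an interval multiplies the probability of an event in that interval by $1+O(e^{-cd})$.

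LEMMA A.1. *If $lQ(w)\ge1$ and $\log^{-2}l\le\eta\le1/2$, then*

$$\mathbb P_q\{|N(w)-lQ(w)|>\eta lQ(w)\}\le C\log l\,\exp\{-c\eta^2lQ(w)/\log l\}.$$

PROOF. Split the positions into residue classes modulo $|w|+\lceil\log l\rceil$. Within a class, an occurrence has conditional probability $Q(w)(1+O(l^{-c}))$ given the earlier indicators. The count in the class lies stochastically between two binomial variables with such parameters. Apply Chernoff's bound to each class. □

Call $v$ *$g$-separated* if it is repeated, each occurrence has at least $g$ letters on both sides, and no two occurrences share their $g$ preceding letters or their $g$ following letters.

LEMMA A.2. *If $v$ is $g$-separated and $|v|+2g\le L$, then $\tilde N(v)=N(v)$. If $lQ(v)\ge\log^4l$, the expected number of pairs of occurrences sharing $g$ letters on one side is at most $C(lQ(v))^2(1-\vartheta)^g$. Up to a negligible term, the probability that $v$ is not $g$-separated is then at most*

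$$C(lQ(v))^2(1-\vartheta)^g+2gQ(v).$$

PROOF. If $v$ is $g$-separated, a repeated word extends an occurrence of $v$ by fewer than $g$ letters on each side. It is thus shorter than $L$, and it is neither a prefix nor a suffix of $x$. No position at which $v$ ends is lost, and Proposition 3.1 applies.

Given two occurrences, possibly overlapping, reveal successively the $g$ letters after the later one. Each must copy a letter already revealed, which has conditional probability at most $1-\vartheta$. The left side is symmetric. So the expected number of pairs is at most $\mathbb E_qN(v)^2(1-\vartheta)^g$. By Lemma A.1, $\mathbb E_qN(v)^2\le C(lQ(v))^2$, and $N(v)<2$ has negligible probability. The term $2gQ(v)$ accounts for the ends of $x$. □

### A.3. The upper bound.

The score of the sequence at $q$ in direction $\xi$ is

$$S=s_0+\sum_{i=k+1}^ls_i,\qquad s_i=s(X_{i-k}^i),\qquad s(ub)=\frac{\xi(b|u)}{q(b|u)},$$

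where $s_0$ is the score of $X_1^k$. All terms are bounded and centered, and the $s_i$ are martingale differences. For a $\sigma$-field $\mathcal Y$ put $I(\mathcal Y)=\mathbb E_q[\mathbb E_q(S|\mathcal Y)^2]$. Then $I_l(q,\xi)=I(\sigma(\hat t))$.

We use twice the following observation: if $|Z|\le B$ and $Z$ is constant outside an event of probability $\eta$, then

$$\operatorname{Var}Z\le4B^2\eta. \tag{A.2}$$

Let $\mathcal R$ be a set of words. A word is *marked* if it has length at most $L+1$ and contains a word of $\mathcal R$. Let $\mathcal Y(\mathcal R)$ be generated by the list of all occurrences of marked words in $X_1^l$, with their positions. Let $\rho$ be the probability that some word of $\mathcal R$ ends at position $0$ of the two-sided chain.

LEMMA A.3. *Uniformly in $q\in\Theta$, we have $I(\mathcal Y(\mathcal R))\le CD^2(1+l\rho)$.*

PROOF. The term $s_0$ and the $s_i$ with $i\le2D$ or $i>l-2D$ sum to $O(D)$. Split the other indices into classes modulo $4D$, and fix one class. For $i$ in the class put $J_i=[i-D,i+D]$. Let $\mathcal G$ be generated by the letters outside these intervals, and let $Y_i$ list the occurrences of marked words that meet $J_i$.

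No such occurrence meets two intervals. Hence $Y_i$ is a function of $\mathcal G$ and $X_{J_i}$, and $\mathcal Y(\mathcal R)\subset\mathcal G':=\mathcal G\vee\sigma((Y_i)_i)$. Given $\mathcal G$, the blocks $X_{J_i}$ are independent. Therefore the variables

$$\mathbb E_q(s_i|\mathcal G')=\mathbb E_q(s_i|\mathcal G,Y_i)$$

are independent given $\mathcal G$. Their conditional means are $O(e^{-cD})$, by mixing. By (A.2), their conditional variances are at most $C\mathbb P_q(Y_i\ne\varnothing|\mathcal G)$.

Now $\mathbb P_q(Y_i\ne\varnothing)\le CD\rho$, and the class has $O(l/D)$ members. So the sum of these variables has second moment at most $C(1+l\rho)$. Conditioning on the smaller field $\mathcal Y(\mathcal R)$ cannot increase it. The triangle inequality over the $4D$ classes finishes the proof. □

LEMMA A.4. *Let $p$ be regular and $\mathcal R_q=\{w:|w|\le L,\ lQ(w)\le\Lambda\}$. Uniformly for $q$ in a neighborhood of $p$,*

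$$I_l(q,\xi)\le I(\mathcal Y(\mathcal R_q))+o(1).$$

PROOF. Write $\mathcal Y=\mathcal Y(\mathcal R_q)$ and let $|aw|\le L$. If $w\in\mathcal R_q$, the counts that decide whether $aw$ is selected are $\mathcal Y$-measurable.

There are at most $lL$ other words $w$, and they satisfy $lQ(awb)\ge\vartheta^2\Lambda$. Fix a small $\eta$. By Lemma A.1, outside a negligible event all their counts $N(wb)$ and $N(awb)$ have relative error at most $\eta$. By regularity, the numbers $\max_b|\log Q(b|aw)-\log Q(b|w)|$ stay a fixed distance from $\log r$, and lie on the same side of it as for $p$. For these words the decision (1) is then deterministic.

Thus $\hat t$ equals a $\mathcal Y$-measurable tree $t'$ outside a negligible event. Since $|S|\le Cl$, (A.2) applied conditionally on $\mathcal Y$ gives

$$I(\sigma(\hat t))\le I(\mathcal Y\vee\sigma(\hat t))\le I(\mathcal Y)+Cl^2\,\mathbb P_q(\hat t\ne t'). \tag{A.3}$$

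The last term is negligible. □

For $\mathcal R_p$ we have $\rho=\mathbb P_p\{P(X_1^L)\le\Lambda/l\}$. By (A.1), adding $C\log\log l$ letters divides the probability of a word by at least $\Lambda$. Hence $l\rho\le M(L+C\log\log l)$, and the upper bound in (4) follows.

### A.4. The lower bound.

Choose $g=O(\log\log l)$ with $(1-\vartheta)^g\le\log^{-76}l$, and put $L'=L-2g-k-1$. Let $\mathcal C$ consist of the words $w$ with $|w|\le L'$ and $lP(w)\le\Lambda$ that have no proper suffix with the latter property. No word of $\mathcal C$ is a suffix of another, and each has $lP(w)\asymp\Lambda$. Put

$$\nu:=l\sum_{w\in\mathcal C}P(w)\asymp\Lambda|\mathcal C|,\qquad\text{so that}\quad\nu\ge M(L').$$

We may assume that $\mathcal C\ne\varnothing$. For $z\in A^{k+1}$ define

$$N_{\mathcal C}(z)=\sum_{w\in\mathcal C}N(wz),\qquad\tilde N_{\mathcal C}(z)=\sum_{w\in\mathcal C}\tilde N(wz),\qquad\Delta(z)=N_{\mathcal C}(z)-\tilde N_{\mathcal C}(z).$$

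LEMMA A.5. *Uniformly for $\|q-p\|\le1/\log l$,*

$$\operatorname{Var}_q\Delta(z)\le C\nu\log^{-8}l,\qquad|\partial_\xi\mathbb E_q\Delta(z)|\le C\nu\log^{-2}l.$$

PROOF. Let $v$ range over the words $wz$, $w\in\mathcal C$, and put $\Delta_v=N(v)-\tilde N(v)$. By Lemma A.2, $\mathbb P_q(\Delta_v\ne0)\le C\log^{-60}l$. Since $0\le\Delta_v\le N(v)$, Lemma A.1 gives

$$\mathbb E_q\Delta_v^4\le C\Lambda^4\log^{-60}l. \tag{A.4}$$

Let $v^-$ be $v$ without its first letter. The number $\tilde N(v)$ is determined by the selected words containing $v$, and their fathers contain $v^-$. So $\Delta_v$ is a function of the counts of words of length at most $L+1$ that contain $v^-$.

Generate the chain from independent variables $U_0=X_{1-k}^0$ and $U_1,\dots,U_l$, the latter uniform on $[0,1]$. Let $X_i$ be a function of $X_{i-k}^{i-1}$ and $U_i$ that equals a fixed letter whenever $U_i\le\kappa$. A run of $k$ such values erases the past. Outside a negligible event, every stretch of $D$ indices contains a run.

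Let $X^j$ be the sequence obtained by resampling $U_j$. Outside a negligible event it agrees with $X$ off $[j,j+D]$. Let $E_{j,v}$ be the event that $v^-$ occurs inside $[j-D,j+2D]$ in $X$ or in $X^j$. When the two sequences agree off $[j,j+D]$, their values of $\Delta_v$ are equal unless $E_{j,v}$ occurs. For each $j$, at most $CD^2$ of the events $E_{j,v}$ occur.

Put $\Gamma_v=\sum_j\mathbf 1_{E_{j,v}}$. We use the inequality of Efron and Stein (1981), in the form

$$\operatorname{Var}f(X)\le\tfrac12\sum_j\mathbb E(f(X)-f(X^j))^2.$$

The Cauchy–Schwarz inequality and the exchangeability of $(X,X^j)$ yield

$$\operatorname{Var}_q\Delta(z)\le CD^2\sum_v\mathbb E_q[\Delta_v^2\Gamma_v]+o(1). \tag{A.5}$$

Negligible events contribute $o(1)$ because all variables are bounded by powers of $l$.

We have $\mathbb P_q(E_{j,v})\le CD\Lambda/l$. If $j'>j+4D$, then up to a negligible event $E_{j',v}$ depends only on variables with index at least $j'-2D$. These are independent of $E_{j,v}$. Hence $\mathbb E_q\Gamma_v^2\le CD^2\Lambda^2$. With (A.4) and (A.5), this gives

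$$\operatorname{Var}_q\Delta(z)\le CD^3\Lambda^3(\log l)^{-30}|\mathcal C|+o(1)\le C|\mathcal C|,$$

which is the first claim.

Finally, $\Delta(z)$ is measurable with respect to $\mathcal Y(\mathcal R)$, where $\mathcal R$ is the set of the words $v^-$. For this set $l\rho\le C\nu$. By Lemma A.3,

$$|\partial_\xi\mathbb E_q\Delta(z)|^2=\operatorname{Cov}_q(\Delta(z),S)^2\le\operatorname{Var}_q\Delta(z)\cdot CD^2\nu,$$

which proves the second claim. □

Now work at $p$ and put

$$G=\sum_zs(z)\tilde N_{\mathcal C}(z),\qquad G^0=\sum_zs(z)N_{\mathcal C}(z)=\sum_i\chi_is_i.$$

Here $\chi_i$ indicates that an occurrence in $X_1^l$ of a word of $\mathcal C$ ends at $i-k-1$. The $\chi_i$ are predictable, so

$$\operatorname{Var}G^0=\operatorname{Cov}(G^0,S)=\Sigma:=\sum_i\mathbb E[\chi_is_i^2].$$

By (A.1) and $\max_z|s(z)|\ge1$, we have $\Sigma\asymp\nu$. Also $\mathbb E\chi_i=\nu/l$ for $i\ge C\log l$, whence

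$$\Sigma\ge lI^*(\xi)-C(l-\nu)-C\log l. \tag{A.6}$$

By Lemma A.5, both $\operatorname{Var}G$ and $\operatorname{Cov}(G,S)$ equal $(1+o(1))\Sigma$. Since $G$ is a function of $\hat t$, the Cramér–Rao inequality gives

$$I_l(p,\xi)\ge\frac{\operatorname{Cov}(G,S)^2}{\operatorname{Var}G}=(1+o(1))\Sigma. \tag{A.7}$$

This proves the lower bound in (4).

### A.5. The three phases.

PROOF OF THEOREM 4.1(i). Take $KH\ge9$. Under the first assumption, the $O(l)$ words of length at most $L+1$ all have

$$lP(w)\ge cle^{-HL}\ge c\log^9l.$$

Thus $\mathcal R_p$ is empty. The proof of Lemma A.4 shows that $\hat t$ equals a deterministic tree except with probability at most

$$Cl\log l\,\exp\{-cle^{-HL}/\log l\}.$$

Now apply (A.3) with $\mathcal Y$ trivial.

For the second assertion, let $0\le j\le(\log l)/H$ be an integer and take a least probable word of length $\lfloor(\log l)/H\rfloor-j$. Its probability is of order $e^{Hj}/l$. By (A.1), all its extensions by $Cj+C$ letters have probability at most $1/l$. Hence

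$$M((\log l)/H+Cj+C)\ge ce^{Hj}. \tag{A.8}$$

Take $j=\lfloor\log\log l\rfloor$, use the lower bound in (4), and enlarge $K$. □

PROOF OF THEOREM 4.1(ii). By (4), it suffices to show that $M(m)=l^{\gamma(\tau)+o(1)}$ whenever $m/\log l\to\tau>1/H$. By the Perron–Frobenius theorem,

$$\frac1m\log\mathbb E_p[P(X_1^m)^{-y}]\to\psi(y):=\log\varrho(1-y).$$

The function $\psi$ is analytic and convex, with $\psi(0)=0$, $\psi'(0)=h$ and $\psi'(y)\to H$ as $y\to\infty$. For $h<1/\tau<H$, the Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Section 2.3] gives

$$\frac{\log M(m)}{\log l}\to1-\sup_{y\ge0}\{y-\tau\psi(y)\}=\gamma(\tau)<1.$$

Positivity follows from (A.8), with $j$ a small multiple of $\log l$.

For $\tau\ge1/h$, convexity gives $\gamma(\tau)=1$. If $\tau>1/h$, then $M(m)/l\to1$ by the law of large numbers. The case $\tau=1/h>1/H$ follows from the monotonicity of $M$, since $\gamma(\tau)\to1$ as $\tau\uparrow1/h$. □

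PROOF OF THEOREM 4.1(iii). Put $f_i=-\log p(X_i|X_{i-k}^{i-1})$. Then $-\log P(X_1^m)=\sum_{i=1}^mf_i+O(1)$, and the sum has mean $hm$ and variance $O(m)$. If $(L-(\log l)/h)/\sqrt{\log l}\to\infty$, Chebyshev's inequality gives $\nu/l\to1$. Then (A.6) and (A.7) prove that the ratio tends to one.

Otherwise, along a subsequence, $L\le m:=\lceil(\log l)/h+y\sqrt{\log l}\rceil$ for some fixed $y>0$. Choose at least $l/(3m)$ intervals $J$ of length $m$ in $[1,l]$, with gaps of length $m$ between them and at least $m$ letters at each end. Take $\mathcal R=\mathcal R_p$, and define $\mathcal G$ and $Y_J$ as in Lemma A.3. Let $S_J$ be the sum of the $s_i$ that involve a letter of $J$, and put $a_J=\mathbb E(S_J|\mathcal G,Y_J=\varnothing)$. Conditional independence gives

$$\mathbb ES^2-I(\mathcal Y(\mathcal R))\ge\mathbb E\operatorname{Var}(S|\mathcal G,(Y_J)_J)\ge\sum_J\mathbb E[(S_J-a_J)^2;\,Y_J=\varnothing]. \tag{A.9}$$

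The asymptotic variance $\sigma^2$ of $(f_i)$ is positive. Indeed, if it vanished, $f_i-h$ would be a coboundary. Then $P(w)\asymp e^{-h|w|}$ for all words, so $h=\log|A|$ and $p$ would be uniform.

Consider the stretch of length $3m$ centered on $J$. We have $Y_J=\varnothing$ if every window of length $m$ in this stretch shows a word of probability larger than $\Lambda/l$. By the functional central limit theorem for finite Markov chains, with $B$ a standard Brownian motion,

$$\liminf\mathbb P(Y_J=\varnothing)\ge\mathbb P\Big\{\sigma\max_{0\le t\le2}(B_{t+1}-B_t)<-yh^{3/2}-1\Big\}=:3\eta>0.$$

Up to $O(1)$, $S_J$ is a function of $X_J$. By (A.1), the conditional law of $X_J$ given $\mathcal G$ has a bounded density with respect to its unconditional law. Since $I^*(\xi)>0$ and $a_J$ is $\mathcal G$-measurable, the central limit theorem gives

$$\mathbb P(|S_J-a_J|\le\zeta\sqrt m)\le C\zeta+o(1).$$

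Choose $\zeta$ so that this is eventually at most $\eta$. Each term of the last sum in (A.9) is then at least $\eta\zeta^2m$. By Lemma A.4, $I_l(p,\xi)\le lI^*(\xi)-cl$ along the subsequence. □

### A.6. The tests.

Put $d=\lceil\log^{1/4}l\rceil$ and

$$Z_v=\hat t(v)-\sum_{|y|=d+1}\hat t(yv).$$

This integer is at most $1$. It equals $1$ exactly when $v$ is a node with no descendant $d+1$ generations below it.

LEMMA A.6. *Let $k<|v|\le L-d$. If $lP(v)\asymp\Lambda$, then $\mathbb E_pZ_v\to1$. Moreover, $\mathbb P_q(Z_v=1)\to0$ uniformly over those $q\in\Theta$ for which $lQ(v)\le1/\log l$ or $lQ(v)\ge e^{\sqrt{\log l}}$.*

PROOF. Under $p$, with probability tending to one, $v$ is $d$-separated and is followed by every letter. On this event let $w$ be a longest word with suffix $v$ that is followed by two different letters. Then $|w|<|v|+d$. Choose $b$ with $0<\hat p(b|w)\le1/2$. An occurrence of $wb$ is preceded by some letter $a$, and $\hat p(b|aw)=1$ by maximality. By (S1), $v\in\hat t$.

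By (S2), the sum in $Z_v$ is at most $|A|$ times the number of pairs of occurrences of $v$ sharing their $d$ preceding letters. Its expectation tends to zero by Lemma A.2. This proves the first claim.

Under $q$, if $lQ(v)\le1/\log l$, then $v$ occurs with probability at most $1/\log l$. Suppose instead that $lQ(v)\ge e^{\sqrt{\log l}}$. If $Z_v=1$, some leaf $yv$ with $|y|\le d$ is selected. For each of these at most $l$ words, all the counts entering (1) have expectation at least $\Lambda$, and the father has length at least $k$. By Lemma A.1, selection has negligible probability. □

PROOF OF THEOREM 5.1. (a) If $\varepsilon$ is small and $\|q-p\|\le\varepsilon$, all words of length at most $L+1$ have $lQ(w)\ge l^{2\varepsilon}$ for large $l$. By Lemma A.1 and the proof of Lemma A.4, the tree equals one deterministic tree, the same for all these $q$, except with probability at most $\exp(-l^\varepsilon)$.

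(b) We construct two tests and reject when either rejects.

*Alternatives with $\|q-p\|\le1/\log l$.* Define

$$T_{ub}=\tilde N_{\mathcal C}(ub)-p(b|u)\sum_{b'}\tilde N_{\mathcal C}(ub').$$

With $N_{\mathcal C}$ in place of $\tilde N_{\mathcal C}$, its expectation under $q$ would be

$$(q(b|u)-p(b|u))\sum_{w\in\mathcal C}(l-|w|-k)Q(wu),$$

and the sum is of order $\nu$. Integrating the derivative bound of Lemma A.5 from $p$ to $q$, we obtain

$$\max_{u,b}|\mathbb E_qT_{ub}-\mathbb E_pT_{ub}|\ge c\nu\|q-p\|.$$

The count $N_{\mathcal C}(z)$ is a sum of indicators, each with probability $O(\nu/l)$ and depending on $O(\log l)$ consecutive letters. Mixing and Lemma A.5 give $\operatorname{Var}_qT_{ub}\le C\nu\log l$.

Reject if, for some $u,b$, the average of $T_{ub}$ over the $n$ trees differs from $\mathbb E_pT_{ub}$ by more than $\sqrt{\nu/n}\,\log l$. Since $\nu\ge l^{\gamma(\tau)+o(1)}$, Chebyshev's inequality bounds both errors by $C/\log l$ when $\|q-p\|\ge l^\varepsilon\delta$.

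*Alternatives with $\|q-p\|>1/\log l$.* One tree suffices. Let $w^*$ be a least probable word of length $\lceil(\log l)/H\rceil$, and choose a suffix $v$ of $w^*$ with $lP(v)\asymp\Lambda$. Accept if $Z_v=1$ and

$$\Big|\frac{\tilde N(vz)}{lP(vz)}-1\Big|\le\log^{-2}l\qquad\text{for all }z\in A^{k+1}. \tag{A.10}$$

If $lQ(v)\ge e^{\sqrt{\log l}}$, Lemma A.6 shows that the test rejects with probability tending to one. If $lQ(v)\le\Lambda/\log l$, the same follows from $\tilde N\le N$ and Markov's inequality.

In the remaining range, apply Lemma A.2 with $g=\lceil\log^{3/4}l\rceil$, and Lemma A.1. With probability tending to one, every $\tilde N(vz)$ is within relative error $\log^{-2}l$ of $lQ(vz)$. Together with Lemma A.6, this shows that $p$ is accepted. Under $q$, on the same event, (A.10) forces $Q(vz)/P(vz)=1+O(\log^{-2}l)$ for all $z$. Since $q(b|u)=Q(vub)/\sum_{b'}Q(vub')$, this would give $\|q-p\|=O(\log^{-2}l)$, which is excluded.

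*Impossibility.* For $\|q-p\|\le1/\log l$ we have $Q(w)\asymp P(w)$ on $A^L$. Lemmas A.3 and A.4 therefore give, uniformly in this range,

$$I_l(q,\xi)\le CD^2[1+M(L+C\log\log l)]=l^{\gamma(\tau)+o(1)}.$$

Integrating along the segment from $p$ to $q$ yields

$$\sum_t\big(\sqrt{\pi_q(t)}-\sqrt{\pi_p(t)}\big)^2\le l^{\gamma(\tau)+o(1)}\|q-p\|^2.$$

Squared Hellinger distance is subadditive under products. When $\|q-p\|\le l^{-\varepsilon}\delta$, $n$ times the right side tends to zero.

(c) Put $g=\lceil\log^{3/4}l\rceil$. Both relative entropy rates between $p$ and $q$ are positive. Taking prefixes of a $p$-typical and of a $q$-typical infinite sequence, we find words $y_1,y_2$ of length $O(g)$ such that

$$P(y_1)\asymp P(y_2)\asymp e^{-g},\qquad\log\frac{P(y_1)}{Q(y_1)}\ge cg,\qquad\log\frac{P(y_2)}{Q(y_2)}\le-cg.$$

Choose a suffix $w$ of $w^*$ with $lP(w)\asymp\Lambda e^g$. By (A.1), both $wy_1$ and $wy_2$ have probability of order $\Lambda/l$ under $p$, while their values of $\log(P/Q)$ differ by at least $cg$.

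One of them, call it $v$, thus has $|\log(P(v)/Q(v))|\ge cg/2$. Its length is at most $(\log l)/H+O(g)\le L-d$, and $lQ(v)$ lies in one of the two ranges of Lemma A.6. Hence $\mathbb E_pZ_v-\mathbb E_qZ_v\ge1-o(1)$. The left side is a sum of differences $\mu_p(y)-\mu_q(y)$ over distinct nodes, with coefficients $\pm1$. This proves (c). □
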